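\documentclass[letterpaper]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\nt}{\mathit{not}\ }
\newcommand{\HB}{\mathit{HB}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\stb}{\mathit{stb}}
\newcommand{\sts}{\mathit{sts}}
\newcommand{\adm}{\mathit{adm}}
\newcommand{\prf}{\mathit{prf}}
\newcommand{\com}{\mathit{com}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\ko}{\mathit{ko}}
\newcommand{\code}{\mathit{code}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\title{On the Cost of Capturing Logic Programs with Contraposition in Non-flat Assumption-based Argumentation}
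\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logic programs with negation as failure (naf) in the head correspond to non-flat assumption-based argumentation (ABA) frameworks whose assumptions are the naf literals. Rapberger, Ulbricht and Toni proved this for stable semantics, and proposed to generalise their set-stable semantics by contraposing all rules with naf in the head. We show that the correspondence cannot be extended to this generalisation in polynomial size. There are programs with at most $n$ atoms and size polynomial in $n$ for which every corresponding framework over the naf literals has size at least $2^{n^{1/7}}$, under stable, set-stable, admissible, preferred and complete semantics alike. The bound needs no complexity assumption and allows arbitrary auxiliary sentences and rules. We then study what additional assumptions can achieve. Under admissible and preferred semantics, polynomial size requires in the worst case $(1-o(1))\log_2 n$ additional assumptions that vary between extensions, and $\lceil\log_2(n+1)\rceil$ suffice, together with $O(n)$ that do not vary. Under complete semantics, $O(n)$ non-varying ones suffice on their own.
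\end{abstract}

\section{Introduction}
Logic programming and assumption-based argumentation (ABA) have been linked since ABA was introduced~\cite{BDKT}. The link is a simple one. Each literal $\nt p$ is taken as an assumption, and a model is identified with the set of those assumptions which it makes true.

Rapberger, Ulbricht and Toni~\cite{RUT} extended this link to logic programs (LPs) with \emph{negation as failure (naf) in the head}~\cite{IS}, using \emph{non-flat} frameworks, in which assumptions can be derived. They also carried \emph{set-stable} semantics~\cite{CST} over to LPs. There, a rule $\nt q\gets\nt p$ may be used in the contraposed form $p\gets q$. They observed that this gives unintuitive results for a rule such as
\begin{equation}\label{eq:shape}
\nt q\gets \nt p,\ \nt s,
\end{equation}
and suggested contraposing it as well, to $p\vee s\gets q$. They left the resulting semantics for future work. We call its models \emph{contrapositive}.

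In this work, we ask whether the link to ABA survives this step. Contrapositive models are pairwise incomparable, so they can be captured by listing them in a framework. The question is how large the framework has to be. Our contributions are as follows, where $n$ bounds the number of atoms and logarithms are binary.
\begin{itemize}
\item We construct normal programs extended by rules of the form~\eqref{eq:shape}, of size polynomial in $n$, for which every corresponding framework over the naf literals has size at least $2^{n^{1/7}}$. This holds for stable, set-stable, admissible, preferred and complete semantics. With one naf literal in the body of~\eqref{eq:shape} instead of two, linear size suffices under stable semantics.
\item We allow additional assumptions, and call them \emph{switches} if they belong to some extensions but not to all. For the first four semantics, $k$ switches still force size $2^{(n/2^k)^{1/7}}$ when $n/2^k$ exceeds a constant, however many other assumptions are added. For admissible and preferred semantics, we give a translation with overhead $(2n)^{\lceil (n+1)/2^k\rceil}$, up to a polynomial factor. For these two, the threshold for polynomial size is thus $(1+o(1))\log n$ switches.
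\item We show that complete semantics behaves differently. Without switches, $n^{1/7}$ additional assumptions do not remove the blow-up, but $O(n)$ do. This separates the succinctness of complete semantics in non-flat ABA from that of the other four.
\end{itemize}

The closest positive result is due to Heyninck and Arieli~\cite{HA}. They capture disjunctive programs with the naf literals as assumptions, but their underlying logic includes resolution and reasoning by cases. Our bound shows that no explicit rule set of polynomial size can replace such a logic. Which sets of extensions are realisable at all is studied for flat ABA in~\cite{BRU}, and for LPs and abstract formalisms in~\cite{Strass}. Size bounds for translating non-flat ABA into abstract frameworks have been obtained through compilability theory~\cite{LRTUW}. Our bounds concern translations into ABA and are unconditional.

We rely on the monotone circuit lower bound of Alon and Boppana~\cite{AB}. Bounds of this kind have been applied to rule sets before, in query rewriting~\cite{KKPZ}. The threshold $\log n$ has an analogue for negation gates~\cite{Markov,Fischer}, and the idea of using many copies of one hard function comes from Jukna's work on such gates~\cite{Jukna}. These results do not apply directly. Defence in non-flat ABA quantifies over all closed attackers, so a small framework need not give a small circuit for its extensions. Our proof works instead with the way in which a framework excludes the \emph{union} of two extensions.

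\section{Background}
We recall the programs, frameworks and circuits that we use. All of them are finite.

\subsection{Logic programs}
An \emph{LP} is a set of rules $p\gets B^+,\nt B^-$ and $\nt p\gets B^+,\nt B^-$. Here $p$ is an atom, $B^+$ and $B^-$ are sets of atoms, and $\nt B^-$ lists the literals $\nt b$ with $b\in B^-$. Rules of the first kind are \emph{normal}, and those of the second are \emph{naf-headed}. We also need rules whose head is a disjunction of atoms. The set of atoms of a program $P$ is $\HB_P$, and its length is $|P|$.

A \emph{model} of $P$ is a set $I\subseteq\HB_P$ that satisfies all rules when naf is read as classical negation. The \emph{reduct} $P^I$ arises by deleting the rules with $B^-\cap I\neq\emptyset$ and those with head $\nt p$ for some $p\notin I$, and then erasing all naf literals. An empty head is false. A set $I$ is a model of $P^I$ iff it is a model of $P$. It is \emph{stable} if it is a $\subseteq$-minimal model of $P^I$~\cite{IS}.

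\subsection{Assumption-based Argumentation}
An \emph{ABA framework (ABAF)} $D$ consists of a set $\mathcal L$ of sentences, a set $\mathcal R$ of rules $a_0\gets a_1,\dots,a_j$ over $\mathcal L$, assumptions $\A\subseteq\mathcal L$, and a contrary $\overline a\in\mathcal L$ for each $a\in\A$. Its \emph{size} $|D|$ is $|\mathcal L|$ plus the total length of its rules.

For $S\subseteq\A$, let $\Th(S)$ be the least superset of $S$ closed under $\mathcal R$, and let $\cl(S)=\Th(S)\cap\A$. The set $S$ is \emph{closed} if $\cl(S)=S$. It \emph{attacks} an assumption $a$, and every set containing $a$, if $\overline a\in\Th(S)$. It is \emph{conflict-free} if it does not attack itself. It \emph{defends} $a$ if it attacks each closed set that attacks $a$.

\begin{definition}[\cite{BDKT,CST,RUT}]
A closed and conflict-free set $S\subseteq\A$ is
\begin{itemize}
\item \emph{stable} ($\stb$) if it attacks every $a\in\A\setminus S$;
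\item \emph{set-stable} ($\sts$) if it attacks $\cl(\{a\})$ for every $a\in\A\setminus S$;
\item \emph{admissible} ($\adm$) if it defends all of its members;
\item \emph{preferred} ($\prf$) if it is $\subseteq$-maximal admissible;
\item \emph{complete} ($\com$) if it is admissible and contains every assumption it defends.
\end{itemize}
We write $\sigma(D)$ for the set of extensions of $D$ under semantics $\sigma$.
\end{definition}

For an LP $P$, let $\A_P=\{\nt p\mid p\in\HB_P\}$ and $\Delta(I)=\{\nt p\mid p\in\HB_P\setminus I\}$. The ABAF $D_P$ has the rules $P$, the assumptions $\A_P$, and contraries $\overline{\nt p}=p$. By~\cite[Theorem 3.4]{RUT}, $I$ is a stable model of $P$ iff $\Delta(I)\in\stb(D_P)$.

\subsection{Monotone circuits}
Circuits have binary $\wedge$- and $\vee$-gates, negations and constants. \emph{Monotone} circuits have no negations. We identify an input with the set of its true variables, and use three standard facts.
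\begin{itemize}
\item[(M1)] For an ABAF $D$, the map $S\mapsto\Th(S)$ has a monotone circuit of size $O(|D|^2)$, given by $|\mathcal L|$ rounds of forward chaining.
\item[(M2)] A monotone circuit over assumptions can be evaluated by rules of linear size, with a fresh non-assumption sentence for each gate.
\item[(M3)] For a circuit $\Phi$ over variables $V$, De Morgan's laws give a monotone circuit $\widetilde\Phi$ of linear size with $\widetilde\Phi(X,V\setminus X)=\Phi(X)$ for all $X\subseteq V$.
\end{itemize}
The following is a special case of~\cite[Theorem 3.11]{AB}, whose proof uses only colourable graphs as negative inputs; see also~\cite{Kra}.

\begin{theorem}[Alon and Boppana]\label{thm:AB}
Let $r=\lfloor m^{3/5}\rfloor$. Let $L(m)$ be the least size of a monotone circuit over the edges of an $m$-vertex graph that accepts all graphs with an $r$-clique and rejects all $(r-2)$-colourable graphs. Then $L(m)\geq 2^{\Omega(m^{3/10})}$.
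\end{theorem}

\section{Contrapositive Model Semantics}
In this section, we make the proposal of~\cite[Section 4.2]{RUT} precise and say what it means for an ABAF to capture it.

\begin{definition}
For an LP $P$, obtain $P^c$ by adding to $P$ the \emph{contraposition} $\bigvee B^-\gets q,B^+$ of each rule $\nt q\gets B^+,\nt B^-$ with $B^-\neq\emptyset$. The \emph{contrapositive models} of $P$ are the stable models of $P^c$.
\end{definition}

The proposal is illustrated in~\cite{RUT} only for $B^+=\emptyset$. Our lower bounds use only that case, so they do not depend on how $B^+$ is treated.

\begin{example}
The LP consisting of the fact $q\gets$ and rule~\eqref{eq:shape} has no set-stable model~\cite[Example 4.10]{RUT}. Its contrapositive models are $\{p,q\}$ and $\{q,s\}$.
\end{example}

\begin{lemma}\label{lem:min}
Each contrapositive model of $P$ is a $\subseteq$-minimal model of $P$.
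\end{lemma}
\begin{proof}
The programs $P$ and $P^c$ have the same models. Let $J\subseteq I$ be two of them. We show that $J$ satisfies $(P^c)^I$, so that $J=I$ if $I$ is contrapositive. A rule of the reduct with non-empty head stems from a rule with $B^-\cap I=\emptyset$. Then $B^-\cap J=\emptyset$, and $J$ satisfies the reduced rule. For a rule with empty head we have $B^+\not\subseteq I$, and hence $B^+\not\subseteq J$.
\end{proof}

\begin{definition}
An ABAF $D$ is a \emph{$\sigma$-representation} of an LP $P$ if
$$\{E\cap\A_P\mid E\in\sigma(D)\}=\{\Delta(I)\mid I\text{ is a contrapositive model of }P\}.$$
The assumptions outside $\A_P$ are \emph{extra}. A \emph{switch} is an extra assumption that belongs to some, but not all, members of $\sigma(D)$.
\end{definition}

The sentences, rules and contraries of $D$ are unrestricted, and $D$ need not be efficiently computable from $P$. If $P$ has a contrapositive model, then it has a $\stb$-representation without extra assumptions. By Lemma~\ref{lem:min}, one can take the contraries $\overline{\nt p}=p$ and the rules $p\gets\Delta(I)$ for all contrapositive models $I$ and all $p\in I$. In two cases we can do much better. The second is close to the treatment of dual-normal programs in~\cite{FTW}.

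\begin{proposition}\label{prop:easy}
An LP $P$ has a $\stb$-representation without extra assumptions
\begin{itemize}
\item[(i)] of linear size, if each naf-headed rule has at most one naf literal in its body;
\item[(ii)] of polynomial size, if $B^+=\emptyset$ in every rule.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Here $P^c$ is an LP, and we take $D_{P^c}$.

(ii) A set $I$ is a model of $P$ iff $S=\Delta(I)$ is closed and conflict-free in $D_P$. In that case, $J\subseteq I$ satisfies $(P^c)^I$ iff $\Delta(J)$ is closed and not attacked by $S$. So a model $I$ is contrapositive iff $S$ attacks $\cl(S\cup\{a\})$ for every $a\in\A_P\setminus S$. By (M1) and (M2), we can add to $D_P$ rules of polynomial size that derive $\overline a$ whenever $S$ attacks $\cl(S\cup\{a\})$ in $D_P$. This changes neither the closed sets nor which of them are conflict-free.
\end{proof}

In (i), one cannot simply use $D_P$ under set-stable semantics. The LP with rules $q\gets$, $\ \nt q\gets\nt p$ and $s\gets p$ has $\{p,q,s\}$ as its only contrapositive model, and as its only set-stable model in the sense of~\cite{RUT}. However, $\sts(D_P)=\{\{\nt s\}\}$. Hence~\cite[Theorem 4.11]{RUT} fails for non-bipolar programs as stated. We do not use it.

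\section{Lower Bounds}
We now show that a second naf literal in the body makes all representations large, unless they have enough extra assumptions.

\begin{theorem}\label{thm:main}
There is a constant $c$ such that, for all integers $k\geq0$ and $n\geq c\,2^k$, there is an LP $P$ with the following properties. It has at most $n$ atoms and size polynomial in $n$, and all its naf-headed rules have the form~\eqref{eq:shape}. Moreover:
\begin{itemize}
\item[(a)] For $\sigma\in\{\stb,\sts,\adm,\prf\}$, every $\sigma$-representation of $P$ with at most $k$ switches has size at least $2^{(n/2^k)^{1/7}}$.
\item[(b)] If $k=0$, every $\com$-representation of $P$ with no switches and at most $n^{1/7}$ extra assumptions has size at least $2^{n^{1/7}}$.
\end{itemize}
\end{theorem}

Throughout this section, we write $p$ for $\nt p$ inside sets of assumptions. Thus $\Delta(I)$ is just the complement of $I$.

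\subsection{The hard programs}
Fix a large $m$ and let $r=\lfloor m^{3/5}\rfloor$. We use the usual clauses for cliques and colourings, with a variable $z_{uv}$ for each possible edge. The \emph{clique clauses} are
$$\textstyle\bigvee_u w_{j,u},\qquad \neg w_{j,u}\vee\neg w_{j',u},\qquad \neg w_{j,u}\vee\neg w_{j',v}\vee z_{uv}$$
for distinct $j,j'\in\{1,\dots,r\}$ and distinct vertices $u,v$. A graph extends to a satisfying assignment iff it has an $r$-clique, and then it does so in at least $r!$ ways. The \emph{colouring clauses} are
$$\textstyle\bigvee_j c_{u,j},\qquad \neg c_{u,j}\vee\neg c_{v,j}\vee\neg z_{uv},$$
where $j$ ranges over $\{1,\dots,r-1\}$. A graph extends to a satisfying assignment of these iff it is $(r-1)$-colourable.

\paragraph{Blocks}
A \emph{block} consists of the following $\Theta(m^2)$ atoms, where $b$ ranges over the integers modulo $3$.
\begin{itemize}
\item A set $U$ with one atom for each literal over the variables $z_{uv}$ and $w_{j,u}$. The positive edge literals form a subset $Z$, and we identify graphs with subsets of $Z$.
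\item Three sets $V^b$. Each has an atom $a^b$ for every $a\in U$, recording that $a$ is absent, and an atom $l^b$ for every literal $l$ over the variables $c_{u,j}$.
\item Three \emph{flags} $y^b$, forming a set $Y$.
\end{itemize}
The \emph{$*$-pairs} are the pairs of complementary literals in $U$. The \emph{$b$-pairs} are the sets $\{a,a^b\}$ for $a\in U$ and the sets $\{c_{u,j}^b,(\neg c_{u,j})^b\}$. The former partition $U$, and the latter partition $U\cup V^b$.

The \emph{$*$-demands} are the $*$-pairs and the clique clauses, viewed as subsets of $U$. The \emph{$b$-demands} are the $b$-pairs and the colouring clauses, viewed as subsets of $V^b$ by replacing $\neg z_{uv}$ with $z_{uv}^b$ and each other literal $l$ with $l^b$.

\begin{definition}
A \emph{clique part} is a set $K\subseteq U$ that meets every $*$-demand and includes no $*$-pair. A \emph{colour part} of kind $b$ is a set $\{y^b\}\cup V^{b+1}\cup T$, where $T\subseteq U\cup V^b$ meets every $b$-demand and includes no $b$-pair.
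\end{definition}

Clique parts are the satisfying assignments of the clique clauses. A set $X\subseteq U$ is the intersection of $U$ with a colour part, of any chosen kind, iff the graph $X\cap Z$ is $(r-1)$-colourable. In particular, no clique part is included in a colour part.

We use three kinds so that any single atom can be avoided or included. For a graph $G$, let $\widehat G=G\cup(U\setminus Z)$.

\begin{lemma}\label{lem:flex}
Let $G$ be $(r-2)$-colourable.
\begin{itemize}
\item[(1)] For any $a$, in the block or not, some colour part includes $\widehat G\setminus\{a\}$ and avoids $a$.
\item[(2)] For any $a$ in the block, some colour part includes $\widehat G\cup\{a\}$.
\item[(3)] There are three colour parts with empty common intersection.
\end{itemize}
\end{lemma}
\begin{proof}
For (1), take a colour part that meets $U$ in $\widehat G\setminus\{a\}$, of kind $b+1$ if $a\in V^b\cup\{y^b\}$. For (2), take one that meets $U$ in $\widehat G\cup(\{a\}\cap U)$, of kind $b$ if $a=y^b$ and of kind $b-1$ if $a\in V^b$. It exists because one more edge needs at most one more colour. For (3), take one colour part of each kind that is disjoint from $U$.
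\end{proof}

\paragraph{The program}
The LP $P_{m,h}$ has two atoms $t,f$ and $h$ disjoint blocks $B_1,\dots,B_h$. Let $Y_i$ be the flags of $B_i$, and let $Y_0=\{f\}$. The program contains the fact $t\gets$ and, within each block $B_i$ and for each $b$, the following rules.
\begin{align*}
\text{(R1)}\quad & a\gets Y_{i-1} &&\text{for } a\in B_i,\\
\text{(R2)}\quad & a\gets y^b,y^{b-1}\quad\text{and}\quad y^{b-1}\gets a &&\text{for } a\in V^b,\\
\text{(R3)}\quad & y^b\gets\Gamma &&\text{for each $b$-demand }\Gamma,\\
\text{(R4)}\quad & \nt t\gets\nt y^b,\ \nt y^{b+1},\\
\text{(R5)}\quad & \nt y^{b-1}\gets\nt p,\ \nt s &&\text{for each $b$-pair }\{p,s\},\\
\text{(R6)}\quad & y\gets\Gamma,Y_i &&\text{for $y\in Y_{i-1}$ and each $*$-demand }\Gamma,\\
\text{(R7)}\quad & p\gets Y_i,\nt s\quad\text{and}\quad s\gets Y_i,\nt p &&\text{for each $*$-pair }\{p,s\}.
\end{align*}
Let $\F$ consist of the sets
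$$\{f\}\cup C_1\cup\dots\cup C_{\ell-1}\cup K_\ell\quad(1\leq\ell\leq h)\qquad\text{and}\qquad\{f\}\cup C_1\cup\dots\cup C_h,$$
where $C_i$ is a colour part of $B_i$ and $K_\ell$ is a clique part of $B_\ell$. We say that these sets have \emph{level} $\ell$ and $h+1$, respectively.

\begin{lemma}\label{lem:models}
A set $I$ is a contrapositive model of $P_{m,h}$ iff $\Delta(I)\in\F$.
\end{lemma}
\begin{proof}
We read the rules as conditions on $S=\Delta(I)$. A rule $p\gets Q$ says that $S$ meets $Q$ if $p\in S$. In particular, $t\notin S$. A rule of the form~\eqref{eq:shape}, like its contraposition, says that $q\in S$ if $p,s\in S$. Rule (R7) says that $S$ meets $Y_i$ if it includes a $*$-pair of $B_i$.

The fact and (R2)--(R5) imply the following.
\begin{itemize}
\item[($\star$)] If $S$ meets $Y_i$, then $S\cap B_i$ is a colour part. Otherwise, $S\cap B_i\subseteq U$.
\end{itemize}
Indeed, (R4) allows at most one flag. If this is $y^b$, then $S$ includes $V^{b+1}$ and avoids $V^{b+2}$ by (R2), meets all $b$-demands by (R3), and includes no $b$-pair by (R5). If there is no flag, (R2) excludes all three sets $V^b$.

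($\Rightarrow$) Let $I$ be a model. If $f\notin S$, then $S=\emptyset$ by (R1). Otherwise, all blocks before the first block without a flag carry colour parts, by ($\star$). That block, if it exists, carries a clique part by ($\star$), (R6) and (R7). The later blocks are empty by (R1). Hence $S\in\F\cup\{\emptyset\}$.

Conversely, each $S\in\F$ satisfies all the conditions. For (R5), a colour part that includes a $b$-pair must be of kind $b-1$. The other rules are immediate from the definitions. So $S=\emptyset$ does not give a minimal model, and Lemma~\ref{lem:min} rules it out.

($\Leftarrow$) Let $S=\Delta(I)\in\F$ have level $\ell$. We have just seen that $I$ is a model. Let $J\subseteq I$ satisfy $(P_{m,h}^c)^I$, and let $S'=\Delta(J)\supseteq S$. The reduct contains the fact, (R1)--(R3) and the contrapositions of (R4) and (R5). Hence $t\notin S'$, and ($\star$) applies to $S'$.

For $i<\ell$, the colour part $S'\cap B_i$ includes $S\cap B_i$. Both have the same kind $b$ and contain exactly one atom of each $b$-pair, so they are equal.

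Suppose $\ell\leq h$. The set $S'\cap B_\ell$ includes a clique part, so it is not a colour part. Thus $S'\cap B_\ell\subseteq U$ and $Y_\ell\subseteq J$. If $p\in U\setminus S$, then its partner $s$ in a $*$-pair belongs to $S$. So (R7) contributes $p\gets Y_\ell$ to the reduct, and $p\notin S'$. Finally, $S'$ avoids all later blocks by (R1). We conclude that $J=I$.
\end{proof}

\subsection{Stable, set-stable, admissible and preferred semantics}
Let $\bot$ be a new symbol. We say that a set $X$ of assumptions \emph{yields} $a\in\A$ if $a\in\cl(X)$, and that it yields $\bot$ if it attacks itself. By (M1), each of these properties of $X$ has a monotone circuit of size $O(|D|^2)$. A set is closed and conflict-free iff it yields only its own members.

\begin{lemma}\label{lem:union}
Let $D$ be a $\sigma$-representation of an LP $P$, for $\sigma\in\{\stb,\sts,\adm,\prf\}$. If $E,E'\in\sigma(D)$ differ on $\A_P$, then $E\cup E'$ yields some $a\notin E\cup E'$.
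\end{lemma}
\begin{proof}
Stable sets are set-stable. If $E$ and $E'$ are set-stable and, say, $x\in E'\setminus E$, then $E$ attacks $\cl(\{x\})\subseteq E'$. So the union yields $\bot$.

If the union of two admissible sets is closed and conflict-free, then it is admissible. For $\prf$, this contradicts maximality. For $\adm$, it gives two distinct comparable contrapositive models, contrary to Lemma~\ref{lem:min}.
\end{proof}

Apart from extensions being closed and conflict-free, this lemma is all that we use about the semantics. The idea of the next proof is that a small framework cannot tell the union of two clique parts from a colour part. What it derives to exclude the former, it also derives from one of the latter. Repeating this block by block uses up all settings of the switches.

\begin{proposition}\label{prop:lower}
Let $h=4\cdot2^k$ and $\sigma\in\{\stb,\sts,\adm,\prf\}$. Every $\sigma$-representation $D$ of $P=P_{m,h}$ with at most $k$ switches has size $2^{\Omega(m^{3/10})}$, with a constant independent of $k$.
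\end{proposition}
\begin{proof}
Every flag occurs in an extension, so $|D|\geq h>2^k$. If $2^k\geq r!$, we are done. So let $2^k<r!$. We show $|D|^4=\Omega(L(m))$, which suffices by Theorem~\ref{thm:AB}. Towards a contradiction, suppose $c_0|D|^4<L(m)$ for a sufficiently large absolute constant $c_0$.

For each $S\in\F$, fix an extension $E(S)$ with $E(S)\cap\A_P=S$. Call $E(S)\setminus\A_P$ the \emph{pattern} of $S$. There are at most $2^k$ patterns.

We choose colour parts $C_1,\dots,C_h$ in turn. At stage $i\in\{1,\dots,h+1\}$, let $\F_i$ consist of the members of $\F$ that meet $B_j$ in $C_j$ for all $j<i$. At this stage, a pattern is
\begin{itemize}
\item \emph{dead}, of weight $0$, if no member of $\F_i$ has it;
\item \emph{tied}, of weight $3$, if it is not dead and some $a\in B_i\cup\dots\cup B_h$ belongs to all members of $\F_i$ that have it (we then say that it is tied to $a$);
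\item \emph{free}, of weight $4$, otherwise.
\end{itemize}
The total weight is at most $4\cdot2^k=h$ at stage $1$. It is positive at stage $h+1$, because $\F_{h+1}\neq\emptyset$. We obtain a contradiction by choosing each $C_i$ so that the total weight strictly decreases.

Whatever $C_i$ is, dead patterns stay dead, and a pattern tied to an atom beyond $B_i$ stays tied or dies. So only patterns tied to atoms of $B_i$ can gain weight.

\medskip\noindent
\underline{Case 1: $\tau\geq1$ patterns are tied to atoms of $B_i$.}
Pick one such atom for each of them. By Lemma~\ref{lem:flex}(3), some colour part $C_i$ avoids the atoms picked for $d\geq\tau/3$ of these patterns. These $d$ patterns die, and each of the other $\tau-d$ gains at most $1$. The total weight changes by at most $-3d+(\tau-d)<0$.

\medskip\noindent
\underline{Case 2: no pattern is tied to an atom of $B_i$.}
Members of level $i$ avoid all later blocks. Hence every member of $\F_i$ of level $i$ has a free pattern. Let $\pi=\{f\}\cup C_1\cup\dots\cup C_{i-1}$. For a free pattern $\gamma$, an element $a\in(\A\cup\{\bot\})\setminus(\pi\cup\gamma)$ and a graph $G$ in $B_i$, consider the test
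\begin{equation}\label{eq:test}
\pi\cup\gamma\cup(\widehat G\setminus\{a\})\quad\text{yields}\quad a.
\end{equation}
As a function of $G$, the disjunction of these tests over all $\gamma$ and $a$ has a monotone circuit of size $O(2^k|D|^3)$. This is at most $c_0|D|^4<L(m)$.

The circuit accepts every graph $G$ with an $r$-clique. Indeed, at least $r!>2^k$ clique parts meet $Z$ in $G$. So for two of them, $K\neq K'$, the sets $\pi\cup K$ and $\pi\cup K'$ have the same free pattern $\gamma$. By Lemma~\ref{lem:union}, the set $\pi\cup\gamma\cup K\cup K'$ yields some $a$ outside it. Since $K\cup K'\subseteq\widehat G\setminus\{a\}$, test~\eqref{eq:test} succeeds.

As the circuit is smaller than $L(m)$, it also accepts some $(r-2)$-colourable graph $G$, through some $\gamma$ and $a$. By Lemma~\ref{lem:flex}(1), we can choose $C_i\supseteq\widehat G\setminus\{a\}$ with $a\notin C_i$.

Let $S\in\F_{i+1}$ have pattern $\gamma$. Then $E(S)$ includes the set in~\eqref{eq:test}, so it yields $a$, and therefore $a\in E(S)$. Since $a\notin\pi\cup\gamma\cup C_i$, it follows that $a$ is an atom of $S$ beyond $B_i$. Thus the free pattern $\gamma$ is tied or dead at stage $i+1$. No pattern gains weight, so the total weight decreases.
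\end{proof}

\subsection{Complete semantics}
Complete semantics has a further way to exclude the union of two extensions: the union may defend an assumption that it does not contain. What a set defends, however, depends only on what it attacks. We use this to limit the number of cases.

\begin{proposition}\label{prop:com}
If $D$ is a $\com$-representation of $P_{m,h}$ with no switches and $\rho$ extra assumptions, then $2^\rho|D|^3=\Omega(L(m))$.
\end{proposition}
\begin{proof}
As there are no switches, $\com(D)=\{S\cup\gamma\mid S\in\F\}$ for a fixed set $\gamma$ of extra assumptions. Let $O$ be the set of assumptions outside the blocks, so $|O|\leq\rho+2$. For a graph $G$ in $B_1$, let $X(G)=\{f\}\cup\gamma\cup\widehat G$. Consider the following tests.
\begin{itemize}
\item[(T1)] For $a\in(\A\cup\{\bot\})\setminus(\{f\}\cup\gamma)$: the set $X(G)\setminus\{a\}$ yields $a$.
\item[(T2)] For an atom $a$ of any block: the set $X(G)$ attacks $a$.
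\item[(T3)] For $a\in\A\setminus(\{f\}\cup\gamma)$ and a set $R\subseteq O$ that meets every closed attacker of $a$: the set $X(G)\setminus\{a\}$ attacks every member of $R$.
\end{itemize}
Their disjunction has a monotone circuit of size $O(2^\rho|D|^3)$. We show that it separates the two classes of graphs in Theorem~\ref{thm:AB}.

Let $G$ have an $r$-clique. Take distinct clique parts $K,K'$ that meet $Z$ in $G$, and let $X=\{f\}\cup\gamma\cup K\cup K'\subseteq X(G)$. If $X$ yields some $a\notin X$, a test (T1) succeeds. If $X$ attacks an atom of a block, a test (T2) succeeds. Otherwise, $X$ is a closed and conflict-free union of two complete sets, and hence admissible. It is not complete, because $\{f\}\cup K\cup K'\notin\F$. So it defends some $a\notin X$. The set $R$ of assumptions attacked by $X$ lies in $O$ and meets every closed attacker of $a$. Thus a test (T3) succeeds.

Now let $G$ be $(r-2)$-colourable. For $a$ as in (T1) or (T3), applying Lemma~\ref{lem:flex}(1) in every block gives a complete extension that includes $X(G)\setminus\{a\}$ and avoids $a$. This extension neither yields nor defends $a$, so these tests fail. For $a$ as in (T2), Lemma~\ref{lem:flex}(2) gives a complete extension of level $h+1$ that includes $X(G)\cup\{a\}$. It is conflict-free, so this test fails as well.
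\end{proof}

We are now in a position to prove the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h=4\cdot2^k$, and let $P=P_{m,h}$ for the largest $m$ such that $P$ has at most $n$ atoms. Then $|P|$ is polynomial in $n$, and $m^2=\Theta(n/2^k)$. Hence $m^{3/10}=\Theta((n/2^k)^{3/20})$. Since $3/20>1/7$, Propositions~\ref{prop:lower} and~\ref{prop:com}, with Theorem~\ref{thm:AB}, give (a) and (b) when $c$ is large enough.
\end{proof}

\section{Upper Bounds}
In this section, we show that the restrictions on extra assumptions in Theorem~\ref{thm:main} are needed for admissible, preferred and complete semantics. Let $P$ be any LP with $n\geq1$ atoms.

\subsection{Universal tests}
Both constructions let attackers propose counterexamples. They start from a set $V$ of assumptions and a set $\mathcal U\supseteq V$ of Boolean variables. We add assumptions $\ok$ and $\ko$, and \emph{challenges} $u^+,u^-$ for all $u\in\mathcal U$, which are assumptions too. All contraries are distinct non-assumptions. For $u\in\mathcal U$ and $x\in V$, we add the rules
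$$\ok\gets\qquad \overline{\ko}\gets\qquad \ko\gets u^+,u^-\qquad \overline{u^+}\gets u^+\qquad\overline{u^-}\gets u^-\qquad\overline{x^-}\gets x.$$
A closed and conflict-free set thus contains $\ok$, but neither $\ko$ nor any challenge.

An assignment $\theta$ to $\mathcal U$ \emph{selects} $u^+$ if it makes $u$ true, and $u^-$ otherwise. It is \emph{open} for a set $E$ if $E$ attacks no selected challenge. Let $T_\theta$ consist of $\ok$ and the selected challenges. In both constructions, these sets will be closed.

For a circuit $\Psi$ over $\mathcal U$, we evaluate $\widetilde\Psi$ on the challenges by (M2) and (M3), and call the output sentence $[\Psi]$. Then $T_\theta$ derives $[\Psi]$ iff $\Psi$ accepts $\theta$. By monotonicity, a set without challenges derives $[\Psi]$ only if $\Psi$ accepts every assignment.

\begin{lemma}\label{lem:test}
Let $E$ be closed and conflict-free, and suppose that it attacks at most one of $u^+,u^-$ for each $u$. Then $E$ attacks all closed sets that derive $[\Psi]$ iff $\Psi$ rejects all assignments open for $E$.
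\end{lemma}
\begin{proof}
If $\Psi$ accepts an open $\theta$, then the closed set $T_\theta$ derives $[\Psi]$ and is not attacked by $E$. Conversely, let $T$ be closed, derive $[\Psi]$, and not be attacked by $E$. Then $\ko\notin T$, so $T$ contains at most one of $u^+,u^-$ for each $u$. Hence some open $\theta$ selects all challenges in $T$. By monotonicity, $\Psi$ accepts $\theta$.
\end{proof}

\subsection{Admissible and preferred semantics}
Let $0\leq k\leq\lceil\log(n+1)\rceil$ and $w=\lceil(n+1)/2^k\rceil$. Let $V=\A_P\cup\{s_0,\dots,s_{k-1}\}$. Give weight $1$ to each member of $\A_P$ and weight $w2^j$ to $s_j$, and write $\omega(X)$ for the weight of $X\subseteq V$. For $S\subseteq\A_P$, obtain $\code(S)$ by adding to $S$ the $s_j$ given by the binary expansion of $\lfloor(n-|S|)/w\rfloor<2^k$. Then
$$n-w<\omega(\code(S))\leq n.$$
Let $\G=\{\code(\Delta(I))\mid I\text{ is a contrapositive model of }P\}$.

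We need rules by which members of $\G$ attack exactly the members of $V$ that they omit. For $w=1$, the next lemma is a weighted form of Berkowitz's pseudo-complements~\cite{Berkowitz}. For larger $w$, it is a variant of the recursion over consecutive slices in~\cite[Lemma 5.1]{Kardes}.

\begin{lemma}\label{lem:neg}
There are monotone circuits $N_x$ for $x\in V$, of total size $(2n)^w|P|^{O(1)}$, such that for all $X\in\G$ we have $N_x(X)=1$ iff $x\notin X$.
\end{lemma}
\begin{proof}
Let $\Phi$ be a circuit of polynomial size that accepts $X$ iff $\omega(X)>n$ or $X\cap\A_P$ is not $\Delta(M)$ for a model $M$ of $P$. It rejects the members of $\G$. It accepts their proper supersets, by Lemma~\ref{lem:min} and because each $s_j$ has weight at least $w$. For non-empty $R\subseteq V$ with $|R|\leq w$, define
$$N_R(X)=\begin{cases}
1\text{ iff }\omega(X\cup R)>n, & \text{if }|R|=w,\\[2pt]
\widetilde\Phi\bigl(X\cup R,\ \{x\in V\setminus R\mid N_{R\cup\{x\}}(X)=1\}\bigr), & \text{if }|R|<w.
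\end{cases}$$
The thresholds have monotone circuits of polynomial size, by dynamic programming, and there are at most $(2n)^w$ sets $R$. This gives the size bound.

Let $X\in\G$. We claim that $N_R(X)=1$ if $R\cap X=\emptyset$, and $N_R(X)=0$ if $R\subseteq X$. For $|R|=w$, this follows from $n-w<\omega(X)\leq n$. For smaller $R$, we use downward induction. If $R\cap X=\emptyset$, the second argument of $\widetilde\Phi$ includes $V\setminus(X\cup R)$, so $N_R(X)\geq\Phi(X\cup R)=1$. If $R\subseteq X$, that argument is included in $V\setminus X$, so $N_R(X)\leq\Phi(X)=0$. We take $N_x=N_{\{x\}}$.
\end{proof}

\begin{theorem}\label{thm:upper}
For $0\leq k\leq\lceil\log(n+1)\rceil$, every LP $P$ with $n\geq1$ atoms has an $\adm$- and $\prf$-representation of size $(2n)^{\lceil(n+1)/2^k\rceil}|P|^{O(1)}$, with at most $k$ switches and $O(n)$ other extra assumptions.
\end{theorem}
\begin{proof}
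Let $\mathcal U$ consist of $V$ and $n$ further variables, so that assignments are pairs $(X,J)$ with $X\subseteq V$ and $J\subseteq\HB_P$. Let $\Psi$ accept $(X,J)$ iff either $X$ is not $\code(\Delta(I))$ for a model $I$ of $P$, or it is and $J\subsetneq I$ satisfies $(P^c)^I$. This circuit has polynomial size, and $X\in\G$ iff $\Psi$ rejects $(X,J)$ for all $J$.

We evaluate the circuits $N_x$ on the assumptions $V$, with output sentences $\nu_x$, and add
$$\overline{\ok}\gets[\Psi]\qquad\overline x\gets\nu_x\qquad\overline{x^+}\gets\nu_x\qquad(x\in V).$$
A closed and conflict-free set has the form $E=X\cup\{\ok\}$, with $X\subseteq V$ and $N_x(X)=0$ for $x\in X$. So all assignments $(X,J)$ are open for $E$, and Lemma~\ref{lem:test} applies. If $E$ is admissible, then it defends $\ok$, and hence $X\in\G$.

Conversely, let $X\in\G$ and $E=X\cup\{\ok\}$. This set is closed. It is conflict-free by Lemma~\ref{lem:neg} and because $\Psi$ rejects some assignment. It attacks $x^-$ for $x\in X$ and $x^+$ for $x\in V\setminus X$. So the open assignments are exactly the pairs $(X,J)$, and $E$ defends $\ok$. If $T$ attacks some $x\in X$, then $N_x(T\cap V)=1$, and $T\cap V\not\subseteq X$ by monotonicity. As $E$ attacks every member of $V\setminus X$, it attacks $T$. Thus $E$ is admissible.

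The members of $\G$ are pairwise incomparable, so the admissible and preferred sets coincide. Only the $s_j$ can be switches.
\end{proof}

Taking $k=\lceil\log(n+1)\rceil$ here, and $k=\lfloor\log n-8\log\log n\rfloor$ in Theorem~\ref{thm:main}(a), locates the threshold.

\begin{corollary}
Under admissible and preferred semantics, $\lceil\log(n+1)\rceil$ switches suffice to represent all LPs with at most $n$ atoms in polynomial size, and $\log n-8\log\log n$ switches do not.
\end{corollary}

\subsection{Complete semantics}
Under complete semantics, an extension must also \emph{fail} to defend the assumptions outside it. This provides an existential test, which makes switches unnecessary.

\begin{theorem}\label{thm:comupper}
Every LP $P$ with $n\geq1$ atoms has a $\com$-representation of polynomial size with no switches and $O(n)$ extra assumptions.
\end{theorem}
\begin{proof}
Let $V=\A_P$, and let assignments be triples $(X',M,J)$ with $X'\subseteq V$ and $M,J\subseteq\HB_P$. We use two circuits of polynomial size.
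\begin{itemize}
\item $\Psi_1$ accepts iff $M$ is a model of $P$ with $X'\subseteq\Delta(M)$, and in addition $X'\neq\Delta(M)$ or $J\subsetneq M$ satisfies $(P^c)^M$.
\item $\Psi_2$ accepts iff $M$ is a model of $P$ with $X'=\Delta(M)$.
\end{itemize}
We add one more assumption $d$ and the rules
$$\overline{\ok}\gets[\Psi_1]\qquad\overline d\gets[\Psi_2]\qquad\ko\gets d\qquad\overline x\gets x^-\qquad(x\in V).$$
A closed and conflict-free set has the form $E=X\cup\{\ok\}$ with $X\subseteq V$. The challenges it attacks are the $x^-$ with $x\in X$. So Lemma~\ref{lem:test} applies, and the open assignments are those with $X'\supseteq X$.

Let $E$ be complete. It does not defend $d$, so $X\subseteq\Delta(M)$ for some model $M$. It defends $\ok$, so $\Psi_1$ rejects $(X,M,J)$ for every $J$. Hence $X=\Delta(M)$, and $M$ is contrapositive.

Conversely, let $X=\Delta(I)$ for a contrapositive model $I$, and let $E=X\cup\{\ok\}$. If $X\subseteq X'\subseteq\Delta(M)$ for a model $M$, then $M=I$ and $X'=X$ by Lemma~\ref{lem:min}. Thus $\Psi_1$ rejects all assignments with $X'\supseteq X$. It follows that the closed set $E$ is conflict-free and defends $\ok$. It defends each $x\in X$, since every attacker of $x$ contains $x^-$.

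It remains to check that $E$ defends nothing else. It does not defend $d$, because $\Psi_2$ accepts $(X,I,I)$. For $x\in V\setminus X$, the closed set $\{\ok,x^-\}$ attacks $x$ and is not attacked by $E$. Being closed and conflict-free, $E$ defends no assumption that it attacks, which covers $\ko$ and the attacked challenges. Any other challenge $a$ is attacked by the closed set $\{\ok,a\}$, which $E$ does not attack.
\end{proof}

\begin{corollary}
For all large $n$, there is an ABAF $D$ of size polynomial in $n$ whose complete extensions are pairwise incomparable, such that every ABAF $D'$ with $\sigma(D')=\com(D)$ for some $\sigma\in\{\stb,\sts,\adm,\prf\}$ has size at least $2^{n^{1/7}}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:comupper} to the program of Theorem~\ref{thm:main} for $k=0$. Any such $D'$ is a $\sigma$-representation of that program without switches.
\end{proof}

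\section{Discussion}
We examined how far the correspondence between non-flat ABA and LPs extends when naf-headed rules are contraposed. With the naf literals as assumptions, it extends at linear cost to bodies with one naf literal. With two, the rule shape that motivated the proposal in~\cite{RUT}, the cost is $2^{n^{\Omega(1)}}$ under each of the five semantics considered. The proof of Theorem~\ref{thm:main}(a) also covers any other semantics whose extensions are closed and conflict-free while unions of distinct extensions are not, however hard it is to compute.

The upper bounds show that non-flat ABA has enough computational power for contraposition. What is costly is to detect, by monotone rules, that an assumption is absent. Under admissible and preferred semantics, a counter of logarithmic length supplies this information. Under complete semantics, failure of defence can take its place.

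Our lower bounds concern representations in which models are read off through $\Delta$. They do not apply to translations that abandon the naf literals as assumptions. We leave open the exact exponent, which for admissible and preferred semantics lies between $1/7$ and $1$. We also leave open whether complete semantics admits polynomial size with only a few extra assumptions when these may be switches.

\end{document}
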